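# Sharp Precision Thresholds for Adaptive Optimizers under Floating-point Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Li and Zou proved that Adam keeps its $\tilde O(T^{-1/4})$ rate on smooth non-convex objectives if gradients and momentum have relative error $O(T^{-1})$, and second moments and weights have relative error $O(T^{-2})$. We determine the optimal exponents. With the same algorithm, assumptions and tuning, errors of order $T^{-1/4}$ and $T^{-1}$, respectively, are enough. With a second tuning, order $T^{-1/4}$ is enough for gradients and both moments, order $T^{-1/2}$ is enough for weights, and the rate has no logarithm. Lower bounds match all of these exponents. Under stochastic rounding, we show that gradients and both moments need only a fixed number of mantissa bits, independent of $T$. No algorithm has this property for weights. We also obtain the optimal exponents for Muon at its standard theoretical tuning.

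## 1 Introduction

Large models are now trained with weights, gradients and optimizer states held in short floating-point formats. A format with $p$ mantissa bits has relative error about $2^{-p}$. A convergence theorem that tolerates relative error $T^{-c}$ over $T$ iterations therefore asks for about $c\log_2T$ bits, and the exponent $c$ says how precision should be divided among the components.

Tang, Li and Zou (2026), henceforth TLZ, analyzed Adam and Muon with all these components quantized. To our knowledge, theirs are still the best guarantees in this model. Their conditions are sufficient, but come without lower bounds. TLZ also ask why a moderate fixed precision works in practice.

**This paper.** We weaken all four conditions in the main theorem of TLZ and prove that the new exponents are optimal. Write $q_G,q_M,q_V,q_W$ for the relative errors of the gradients, first moment, second moment and weights. The table gives the orders that Adam tolerates. Regime I is the tuning of TLZ. Regime II uses a shorter second-moment memory and a fixed stabilizer.

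| Setting | $q_G$ | $q_M$ | $q_V$ | $q_W$ | Gradient norm |
|---|---|---|---|---|---|
| TLZ, Regime I | $T^{-1}$ | $T^{-1}$ | $T^{-2}$ | $T^{-2}$ | $\tilde O(T^{-1/4})$ |
| **Here, Regime I** | $T^{-1/4}$ | $T^{-1/4}$ | $T^{-1}$ | $T^{-1}$ | $\tilde O(T^{-1/4})$ |
| **Here, Regime II** | $T^{-1/4}$ | $T^{-1/4}$ | $T^{-1/4}$ | $T^{-1/2}$ | $O(T^{-1/4})$ |
| **Here, Regime I, stochastic rounding** | constant | constant | constant | $T^{-1}$ | $\tilde O(T^{-1/4})$ |
| **Here, Regime II, stochastic rounding** | constant | constant | constant | $T^{-1/2}$ | $O(T^{-1/4})$ |

Our contributions are the following.

- We prove a bound for quantized Adam in which $q_G$ and $q_M$ enter quadratically, and second-moment errors do not accumulate with $T$ (Theorem 4.5(a)). The quantizers may be biased, and there is no error feedback.
- We prove that stochastic rounding allows fixed mantissa lengths for gradients and both moments, even as $\beta_2\to1$ (Theorem 4.5(b)). This answers the fixed-precision question for these components under this rounding rule, which is the rule used in the experiments of TLZ.
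- We match every exponent in the table's new rows with a lower bound (Theorems 4.7 and 4.8). Two of these lower bounds apply to every algorithm.
- For Muon, we relax $q_G=O(T^{-1/2})$ to $q_G=O(T^{-1/4})$. We also repair the proof of the momentum condition and show that it is necessary (Theorem 4.9).

**Notations.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_*$ is nuclear. Products, quotients, roots, absolute values and inequalities of vectors are coordinatewise. For a positive vector $a$, put $\|x\|_a^2=\sum_i a_ix_i^2$. A bar denotes a quantized value. The symbol $\tilde O$ hides powers of $\log T$.

## 2 Related Work

**Adaptive Optimization.** Adam is due to Kingma and Ba (2015). Défossez et al. (2022) proved the full-precision bound that TLZ extend, and we adapt their logarithmic potential. We use two other standard devices. One is a predictable substitute for the adaptive step size (Ward et al., 2019). The other is an auxiliary iterate that removes momentum (Ghadimi et al., 2015; X. Chen et al., 2019).

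Reddi et al. (2018) showed that asymmetric noise biases Adam, and Dereich et al. (2025) obtained error terms linear in $1-\beta_2$ for a class of convex problems. One of our lower bounds uses this effect. For Muon (Jordan et al., 2024), we build on the momentum-tracking argument of Cutkosky and Mehta (2020) and Shen et al. (2025).

**Low-bit Training.** Dettmers et al. (2022) and B. Li et al. (2023) developed 8-bit and 4-bit optimizer states. Topollai and Choromanska (2026) study the stalling of quantized moving averages, including under stochastic rounding. Zhan et al. (2026) compute how these averages amplify rounding bias and variance. These two analyses concern the stored state and do not give a non-convex convergence rate.

H. Li et al. (2026) show that stochastic rounding can be harmful when a positive second moment may be rounded to zero. That case lies outside the relative-error model.

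**Quantization Convergence.** C. Chen et al. (2021) and Modoranu et al. (2024) analyze compressed Adam with error feedback. Ozkara et al. (2025) analyze stochastic rounding of the weight update, with exact optimizer states. Zamirai et al. (2020) prove an error floor for SGD when weight updates are rounded to nearest. Our lower bound for weights allows exact master weights and any algorithm.

It is known that gradient bias enters SGD quadratically (Ajalloeian and Stich, 2020). Surendran et al. (2024) show that bias of order $T^{-1/4}$ is harmless for AdaGrad and RMSProp with a fixed stabilizer. We use the same principle. The additional work here is to handle recursively quantized states, a vanishing stabilizer, and weight errors that grow along the trajectory.

## 3 Preliminaries and Problem Setup

### 3.1 Preliminaries

**Floating-point quantization.** As in TLZ, we exclude overflow and underflow. For $p\ge1$, the numbers with $p$ mantissa bits form the set
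$$\mathbb F_p=\{0\}\cup\{\pm2^e(1+k2^{-p}):e\in\mathbb Z,\ k=0,\dots,2^p-1\}.$$
Rounding to either neighbor in $\mathbb F_p$ has relative error at most $2^{-p}$.

**Assumption 3.1 (Quantization Error).** For $X\in\{G,M,V,W\}$, the quantizer $Q_X$ is a fixed scalar rule applied coordinatewise. It is deterministic or uses fresh independent randomness at each call. It satisfies $|Q_X(x)-x|\le q_X|x|$.

**Stochastic rounding.** This rule fixes grid points. It sends any other $x$ to one of its two neighbors, with probabilities chosen so that $\mathbb E\,Q(x)=x$. The grid may be any fixed positive multiple of $\mathbb F_p$, and we take $q=2^{-p}$.

### 3.2 Problem Setup

We minimize $F(w)=\mathbb E_\xi f(w;\xi)$ over $w\in\mathbb R^d$. Master weights are exact. Gradients are evaluated at quantized weights and are then quantized themselves.

**Adam.** Let $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. Put
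$$\alpha=1-\beta_1,\qquad\theta=1-\beta_2,\qquad c_t=\sqrt{1-\beta_2^t},\qquad\lambda=\sqrt{\theta\epsilon}.$$
Starting from $m_0=v_0=0$, and with i.i.d. samples $\xi_{t,j}$, the iteration for $t=1,\dots,T$ is
$$
\begin{aligned}
g_t&=\frac1B\sum_{j=1}^BQ_G\big(\nabla f(\bar w_{t-1};\xi_{t,j})\big),&\bar w_{t-1}&=Q_W(w_{t-1}),\\
m_t&=\beta_1\bar m_{t-1}+\alpha g_t,&\bar m_{t-1}&=Q_M(m_{t-1}),\\
v_t&=\beta_2\bar v_{t-1}+\theta g_t^2,&\bar v_{t-1}&=Q_V(v_{t-1}),\\
w_t&=w_{t-1}-\eta c_t\,\frac{m_t}{\sqrt{v_t+\lambda^2}}.
\end{aligned}\tag{1}
$$

This is the algorithm and step-size schedule analyzed by TLZ, with their stability constant $\epsilon$. They store $m_t/\alpha$ and $v_t/\theta$. Rescaling a state preserves both Assumption 3.1 and our definition of stochastic rounding.

**Muon.** Here the variable is a matrix $W\in\mathbb R^{m\times n}$, and $r=\min\{m,n\}$. Let $G_t$ be the average of $B$ quantized stochastic gradients at $\bar W_t=Q_W(W_t)$. With $\tau=1-\beta$ and $M_0=G_0$, the iteration is
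$$M_t=\beta Q_M(M_{t-1})+\tau G_t,\qquad W_{t+1}=W_t-\eta U_tV_t^\top,\tag{2}$$
where $M_t=U_tS_tV_t^\top$ is a thin singular value decomposition.

## 4 Main Results

We work under the assumptions of TLZ.

**Assumption 4.1 (Unbiased Stochastic Gradient).** For every $w$, $\mathbb E\nabla f(w;\xi)=\nabla F(w)$.

**Assumption 4.2 (Stochastic Gradient Bounds).** For Adam, $\|\nabla f(w;\xi)\|_\infty\le R$ almost surely. For Muon, $\mathbb E\|\nabla f(W;\xi)-\nabla F(W)\|^2\le\sigma^2$.

**Assumption 4.3 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 4.4 (Bounded Initialization).** We have $\|w_0\|\le D$ and $F(w_0)-\inf F\le\Delta$.

### 4.1 Theoretical results of Adam

Define
$$\rho=\sqrt{\lambda^2+\theta R^2},\qquad\Lambda=1+\frac{\log(1+R^2/\lambda^2)}{\theta T},\qquad K=\frac{Lq_W\eta T}{\rho},\qquad\chi=\min\Big\{\sqrt B,\frac R\rho\Big\},$$
and
$$\mathcal E=\frac{R\Delta}{\eta T}+\frac{RL^2q_W^2D^2}{\rho}+dR\Lambda\Big(L\eta+\frac{L^2\eta^2}{\rho}+\frac{\theta^2R^4}{\rho^3}+\frac RT\Big).$$

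**Theorem 4.5 (Convergence of Quantized Adam).** Let Assumptions 3.1 and 4.1–4.4 hold. Let $0<\lambda\le R$, $q_G\le1/2$ and $\max\{\theta,q_M,q_V\}\le(1-\beta_1)/4$. There is a constant $C$, depending only on $\beta_1$, for which the following hold.

**(a) Arbitrary quantizers.** If $q_V\le\theta/2$, then
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le Ce^{CK^2}\Big(\mathcal E+dR^2\Lambda\,(\chi q_G^2+q_M^2)\Big)+\frac{d\epsilon}T.$$

**(b) Stochastic rounding.** Suppose $Q_G,Q_M,Q_V$ are stochastic rounding. Then, with no relation required between $q_V$ and $\theta$,
$$\frac1{dT}\sum_{t=0}^{T-1}\big(\mathbb E\|\nabla F(w_t)\|_1\big)^2\le Ce^{CK^2}\mathcal E+\frac{d\epsilon}T.$$

We apply the theorem to two tunings. In both, $\beta_1$ is fixed and $\eta=\Theta(T^{-1/2})$.

- **Regime I:** $\theta=\Theta(T^{-1})$ and $\epsilon$ is fixed.
- **Regime II:** $\theta=\Theta(T^{-1/4})$ and $\lambda\in(0,R]$ is fixed.

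Thus Regime I fixes the stabilizer added to the weighted *sum* of squared gradients, and Regime II fixes the one added to their weighted *average*. Write
$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|.$$

**Corollary 4.6 (Sufficient Precision).** Fix $d,B,L,R,D,\Delta$. Let $q_W=O(T^{-1})$ in Regime I, or $q_W=O(T^{-1/2})$ in Regime II. Assume one of the following:

1. $q_G,q_M=O(T^{-1/4})$ and $q_V\le\theta/2$.
2. $Q_G,Q_M,Q_V$ are stochastic rounding, with $q_G\le1/2$ and $q_M,q_V\le(1-\beta_1)/4$.

Then $\mathcal G_T=O(T^{-1/4}\sqrt{\log T})$ in Regime I, and $\mathcal G_T=O(T^{-1/4})$ in Regime II.

*Proof.* In Regime I, $\rho=\Theta(T^{-1/2})$ and $\Lambda=O(\log T)$. In Regime II, $\rho=\Theta(1)$, $\Lambda=O(1)$ and $\epsilon=O(T^{1/4})$. In both, $K=O(1)$ and $\mathcal E+d\epsilon/T=O(\Lambda T^{-1/2})$. Apply Theorem 4.5 and Jensen's inequality. ∎

Case 1 contains the rate statement of TLZ's Theorem 4.5, since their random output index takes each value with probability at most $2/T$. Fixing $B$ is a convenience. Because $\chi\le R/\rho$, the result is uniform in $B$ in Regime II, and also in Regime I if $q_G=O(T^{-1/2})$.

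In case 2 with $\beta_1=0.9$, six mantissa bits suffice for each moment and one suffices for gradients. The seven-bit mantissa of BF16 is therefore long enough for all three, however large $T$ is.

TLZ compare the quantized second moment with an unquantized copy, and their bound on the discrepancy grows with time. We make no such comparison. Descent only requires the stored second moment to change slowly in conditional expectation. Stochastic rounding has this property even on a coarse grid, because its jumps are correspondingly rare.

We now turn to lower bounds. A *bounded instance* has $d\le2$, $w_0=0$ and $f(w;\xi)=F(w)+\langle\xi,w\rangle$. It satisfies Assumptions 4.1–4.4 with $L,R,\Delta$ bounded independently of $T$ and of the precisions. The instance itself may depend on these parameters.

**Theorem 4.7 (Necessary Precision for Any Algorithm).** Let $q=2^{-p}$. Consider any randomized algorithm that makes any number of gradient queries and outputs a point $\hat w$.

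1. If every sampled gradient is rounded to nearest in $\mathbb F_p$, then $\mathbb E\|\nabla F(\hat w)\|\ge q/16$ on some bounded instance.
2. If gradients can be queried only at points of $\mathbb F_p$, then $\mathbb E\|\nabla F(\hat w)\|\ge\sqrt q/8$ on some noiseless bounded instance. The output need not lie in $\mathbb F_p$.

An $O(T^{-1/4})$ guarantee therefore needs $q_G=O(T^{-1/4})$ under nearest rounding, and $q_W=O(T^{-1/2})$ under any rounding. The remaining thresholds are specific to Adam.

**Theorem 4.8 (Necessary Precision for Adam).** Fix $\beta_1\in(0,1)$, $B=1$ and $\eta=\Theta(T^{-1/2})$. Let $\omega=(\log T)^{-1/2}$. There is $c>0$ such that, for large $T$, each bound below holds for some bounded instance and some quantizers satisfying Assumption 3.1.

1. For any $\theta$ and $\lambda$: $\ \mathcal G_T\ge c\min\{q_M,\omega\}$.
2. For any $\lambda$, if $4\theta\le q_V\le1$: $\ \mathcal G_T\ge c\min\{q_V^{1/2}T^{1/4},\omega\}$.
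3. For fixed $\lambda$, any $\theta$, and $q_V\le1$: $\ \mathcal G_T\ge c\min\{q_V,\omega\}$.
4. In Regime I, if $q_W=2^{-p}\ge1/T$: $\ \mathcal G_T\ge c\min\{q_W^{1/4},\omega\}$.

In part 4, $Q_W$ may be any rule that rounds to a neighbor in $\mathbb F_p$. The constant $c$ may depend on the fixed hyperparameters.

Together with Theorem 4.7, parts 1, 2 and 4 match Regime I, and parts 1 and 3 match Regime II. Exceeding any one tolerance by a positive power of $T$ destroys the $\tilde O(T^{-1/4})$ guarantee. Part 3 also shows that, for fixed $\lambda$, no other choice of $\beta_2$ improves the tolerance for $q_V$.

### 4.2 Theoretical results of Muon

**Theorem 4.9 (Convergence of Quantized Muon).**

**(a)** Let Assumptions 3.1 and 4.1–4.4 hold. If $\tau T\ge1$, $q_G\le1/(6\sqrt r)$ and $q_M\le\tau/(6\sqrt r)$, then for an absolute constant $C$,
$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(W_t)\|_*\le C\Big[&\frac\Delta{\eta T}+\frac{L\eta r}\tau+\frac{\sigma\sqrt r}{\sqrt B}\Big(\sqrt\tau+\frac1{\tau T}\Big)\\
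&+q_G\sqrt r\,(\sigma+\sqrt{L\Delta})+q_WL\sqrt r\,(D+\eta T\sqrt r)\Big].
\end{aligned}
$$
In particular, the bound is $O(T^{-1/4})$ when $\tau=\Theta(T^{-1/2})$, $\eta=\Theta(T^{-3/4})$, $q_G=O(T^{-1/4})$ and $q_W=O(T^{-1/2})$.

**(b)** Suppose only the momentum is quantized, by nearest rounding in $\mathbb F_p$ with $2^{-p}>8\tau$. Then on a noiseless bounded instance, $\|\nabla F(W_t)\|=1$ for every $t\ge2/\eta$.

By part (b) and Theorem 4.7, all three exponents are optimal at this tuning.

TLZ also state the condition $q_M=O(T^{-1/2})$. Their bound, however, contains the term
$$\frac{q_M\beta(1+T\eta)}{1-\beta(1+q_M)},$$
and the last step of their proof treats the denominator as a constant. The denominator is at most $\tau$, so the term has order at least $q_MT^{3/4}$. That bound therefore gives the stated rate only for $q_M=O(T^{-1})$. Part (a) recovers their exponent, with a rank-dependent constant.

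The comparison between the two optimizers depends on the component. At these tunings, and under their respective noise assumptions, Adam tolerates coarser momentum than Muon. The gradient thresholds agree. Muon's advantage for weights is real in Regime I and disappears in Regime II.

## 5 Conclusion and Limitations

We found the optimal precision exponents for Adam in two regimes, and for Muon at its standard theoretical tuning. For arbitrary quantizers, Regime II divides the coefficient of $\log_2T$ in each of the four mantissa requirements of TLZ by four. With stochastic rounding, only the weights need a mantissa that grows with $T$.

**Limitations and Future Directions.** We retain exact master weights, exact arithmetic between quantizations, unlimited exponent range, and bounded gradients for Adam. The results therefore do not cover 4-bit codebooks with substantial underflow. The lower bounds for Adam's moments use worst-case quantizers allowed by Assumption 3.1, and we do not claim them for nearest rounding.

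Sharpness refers to exponents of $T$. We have not optimized the dependence on $d$, $r$ or $\beta_1$. The constants in Regime II grow polynomially in $R/\lambda$, which is large in practice. We report no experiments.

## Appendix: Proof Dependency Graph

- Lemma A.1 (optimizer states) → Lemma A.2 (effective bias) → Theorem 4.5.
- Lemma B.1 (indistinguishable objectives) → Theorem 4.7(2) and Theorem 4.8(4).
- Lemma B.2 (ramp objectives) → Theorem 4.8.
- Theorem 4.9 is proved directly in Appendix C.

## A Proof of Theorem 4.5

### A.1 Preliminaries

In this appendix, $\lesssim$ hides constants that depend only on $\beta_1$. "Case (a)" and "case (b)" refer to the two parts of the theorem.

Let $\mathbb E_t$ condition on everything generated before the samples of step $t$. This includes $\bar w_{t-1}$, $\bar m_{t-1}$ and $\bar v_{t-1}$. Let $\mathbb E_t'$ condition on $g_t$ as well, so that $m_t$ and $v_t$ are known but not yet rounded. Define the vectors
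$$r_t=\sqrt{v_t+\lambda^2},\qquad s_t=\sqrt{\bar v_{t-1}+\rho^2},\qquad a_t=\frac{c_t}{s_t},\qquad u_t=\frac{m_t}{r_t},\qquad n_t=\frac{g_t}{r_t}.$$
The vector $a_t$ is known under $\mathbb E_t$, and $0<a_t\le1/s_t\le1/\rho$.

With $\gamma=\beta_1/\alpha$, define the auxiliary iterate and its increment by
$$z_t=w_t-\eta\gamma a_{t+1}\bar m_t,\qquad\delta_t=\frac{z_{t-1}-z_t}\eta.$$
Note that $z_0=w_0$. Define the mean direction $\mu_t$ and the effective bias $b_t$ by
$$\mathbb E_t\delta_t=a_t\mu_t,\qquad\mu_t=\nabla F(\bar w_{t-1})+b_t.$$
Finally, put $N=d\Lambda T$. Let $\hat q^2=\chi q_G^2+q_M^2$ in case (a), and $\hat q=0$ in case (b).

### A.2 Detailed Proof

Lemmas A.1 and A.2, proved below, give
$$\sum_{t=1}^T\mathbb E\big(\|u_t\|^2+\|\delta_t\|^2\big)\lesssim N,\qquad\|z_t-w_t\|\lesssim\eta\|u_t\|,\tag{3}$$
$$\sum_{t=1}^T\mathbb E\|b_t\|_{a_t}^2\lesssim N\Big(\frac{\theta^2R^4}{\rho^3}+R\hat q^2\Big)+dR.\tag{4}$$

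**Step 1: Descent.** Write $h_t=\nabla F(w_{t-1})$ and $y_t=\nabla F(z_{t-1})$. Smoothness and the inequality $2\langle y,a\mu\rangle\ge\|\mu\|_a^2-\|y-\mu\|_a^2$ give
$$\mathbb E_tF(z_t)\le F(z_{t-1})-\frac\eta2\|\mu_t\|_{a_t}^2+\frac\eta2\|y_t-\mu_t\|_{a_t}^2+\frac{L\eta^2}2\mathbb E_t\|\delta_t\|^2.\tag{5}$$
By smoothness, (3) and $a_t\le1/\rho$,
$$\|y_t-\mu_t\|_{a_t}^2+\|h_t-\mu_t\|_{a_t}^2\lesssim Z_t:=\|b_t\|_{a_t}^2+\frac{L^2}\rho\big(\eta^2\|u_{t-1}\|^2+q_W^2\|w_{t-1}\|^2\big).$$
Set
$$X_k=\sum_{t=1}^k\mathbb E\big(\|\mu_t\|_{a_t}^2+\|h_t\|_{a_t}^2\big),\qquad X_0=0.$$
Sum (5) and use $\|h\|_a^2\le2\|\mu\|_a^2+2\|h-\mu\|_a^2$. For every $k\le T$, this yields
$$X_k\lesssim\frac\Delta\eta+L\eta N+\sum_{t=1}^k\mathbb EZ_t.\tag{6}$$

**Step 2: Growth of the weights.** We have
$$w_t=w_0+(w_t-z_t)-\eta\sum_{j=1}^t(\delta_j-\mathbb E_j\delta_j)-\eta\sum_{j=1}^ta_j\mu_j.$$
The first sum is a martingale, whose second moment is at most $\sum_j\mathbb E\|\delta_j\|^2\lesssim N$. By Cauchy–Schwarz, the squared norm of the second sum is at most $(T/\rho)\sum_{j\le t}\|\mu_j\|_{a_j}^2$. Hence
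$$\mathbb E\|w_t\|^2\lesssim D^2+\eta^2N+\frac{\eta^2T}\rho X_t.\tag{7}$$

**Step 3: Closing the recursion.** Substituting (7) into (6) gives
$$X_k\lesssim\Gamma+\frac{K^2}T\sum_{t<k}X_t,$$
where
$$\Gamma=\frac\Delta\eta+\Big(L\eta+\frac{L^2\eta^2}\rho+\frac{K^2\rho}T\Big)N+\frac{L^2q_W^2D^2T}\rho+\sum_{t=1}^T\mathbb E\|b_t\|_{a_t}^2.$$
The discrete Grönwall inequality gives $X_T\lesssim\Gamma e^{CK^2}$. Now use (4), $\rho\le\sqrt2R$ and $K^2\le e^{K^2}$. After enlarging $C$,
$$\frac{RX_T}T\lesssim e^{CK^2}\big(\mathcal E+dR^2\Lambda\hat q^2\big).\tag{8}$$

**Step 4: Removing the preconditioner.** At most $\epsilon/R^2$ indices $t\ge1$ satisfy $t<\epsilon/R^2$. Since $\|h_t\|_\infty\le R$, they contribute at most $d\epsilon/T$ to either left-hand side in the theorem.

For every other index, $c_t^2\ge\frac12\min\{1,\theta t\}\ge\lambda^2/(2R^2)$. Also $c_t^2\ge\theta$. Therefore
$$a_t^{-2}\le\frac{\bar v_{t-1}}{c_t^2}+3R^2.$$

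In case (a), Lemma A.1(1) gives $a_t^{-1}\lesssim R$, so $\|h_t\|^2\lesssim R\|h_t\|_{a_t}^2$.

In case (b), the same lemma and Jensen's inequality give $\mathbb Ea_t^{-1}\lesssim R$. By Cauchy–Schwarz,
$$(\mathbb E\|h_t\|_1)^2\le\Big(\sum_i\mathbb Ea_{t,i}^{-1}\Big)\,\mathbb E\|h_t\|_{a_t}^2\lesssim dR\,\mathbb E\|h_t\|_{a_t}^2.$$

In both cases, summing over $t$ and applying (8) proves the theorem. ∎

### A.3 Proof of Lemma A.1

**Lemma A.1 (Optimizer States).** The following hold in every coordinate.

1. We have $|m_t|\le3R$ and $0\le v_t,\bar v_t\le9R^2$. Moreover, $\bar v_t\le9R^2c_t^2$ in case (a), and $\mathbb E\bar v_t\le4R^2c_t^2$ in case (b).
2. We have $|v_t-\bar v_{t-1}|\lesssim\theta R^2$ and $\mathbb E_t'|\bar v_t-\bar v_{t-1}|\lesssim\theta R^2$.
3. We have $\sum_{t=1}^T\mathbb E(n_t^2+u_t^2)\lesssim\Lambda T$.

*Proof.* **Part 1.** We have $|g_t|\le2R$ and
$$|m_t|\le(1-3\alpha/4)|m_{t-1}|+\alpha|g_t|.\tag{9}$$
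Thus $|m_t|\le8R/3$. The second moments are nonnegative because $q_V<1$.

In case (a), $v_t\le(1-\theta/2)v_{t-1}+4\theta R^2$. Hence
$$v_t\le8R^2\big(1-(1-\theta/2)^t\big)\le8R^2c_t^2,$$
and $\bar v_t\le\frac98v_t$.

In case (b), let $V\le8R^2$ be the smallest grid point that is at least $4R^2$. If $\bar v_{t-1}\le V$, then $v_t\le V$, and so $\bar v_t\le V$. Unbiasedness gives $\mathbb E\bar v_t\le\beta_2\mathbb E\bar v_{t-1}+4\theta R^2$, which proves the last claim.

**Part 2.** The first bound follows from $v_t-\bar v_{t-1}=\theta(g_t^2-\bar v_{t-1})$. In case (a), the second follows from $|\bar v_t-v_t|\le\theta v_t/2$.

In case (b), $\bar v_{t-1}$ is a grid point, so it cannot lie strictly between the two neighbors of $v_t$. The possible values of $\bar v_t-\bar v_{t-1}$ therefore do not have opposite signs. Consequently
$$\mathbb E_t'|\bar v_t-\bar v_{t-1}|=|\mathbb E_t'\bar v_t-\bar v_{t-1}|=|v_t-\bar v_{t-1}|.$$

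**Part 3.** In case (a), the inequality $1-x\le-\log x$ gives
$$\theta n_t^2\le\log\frac{r_t^2}{\lambda^2+\beta_2\bar v_{t-1}}\le\log\frac{r_t^2}{r_{t-1}^2}-\log\big(\beta_2(1-q_V)\big)\le\log\frac{r_t^2}{r_{t-1}^2}+3\theta.$$
Summing, with $r_0=\lambda$, gives $\sum_tn_t^2\lesssim\Lambda T$.

In case (b), let $\ell(x)$ equal $\log(\lambda^2+x)$ at nonnegative grid points and be linear between consecutive ones. Then $\mathbb E_t'\ell(\bar v_t)=\ell(v_t)$ exactly. Consecutive positive grid points have ratio at most 2, so the mean value theorem gives
$$\frac1{2(\lambda^2+x)}\le\ell'(x)\le\frac2{\lambda^2+x}\quad\text{for almost every }x>0.$$
Integrating these bounds,
$$\ell(v_t)-\ell(\beta_2\bar v_{t-1})\ge\frac{\theta n_t^2}2,\qquad\ell(\bar v_{t-1})-\ell(\beta_2\bar v_{t-1})\le2\log\frac1{\beta_2}\le4\theta.$$
Subtract, take expectations and sum. The result is
$$\frac\theta2\sum_{t=1}^T\mathbb En_t^2\le\log(1+9R^2/\lambda^2)+4\theta T,$$
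so again $\sum_t\mathbb En_t^2\lesssim\Lambda T$.

In both cases, $r_t\ge\sqrt{\beta_2(1-q_V)}\,r_{t-1}\ge(1-\alpha/4)r_{t-1}$. Dividing (9) by $r_t$ gives
$$|u_t|\le(1-\alpha/2)|u_{t-1}|+\alpha|n_t|.$$
Young's convolution inequality now yields $\sum_tu_t^2\le4\sum_tn_t^2$. ∎

### A.4 Proof of Lemma A.2

**Lemma A.2 (Effective Bias).** The estimates (3) and (4) hold.

*Proof.* We work in one coordinate.

**Comparison of denominators.** By Lemma A.1, $|r_t^2-s_t^2|\lesssim\theta R^2\le s_t^2$. Also
$$s_{t+1}^2\ge(1-q_V)v_t+\rho^2\ge\tfrac12\max\{r_t^2,s_t^2\}.$$
Concavity of $t\mapsto1-\beta_2^t$ gives $c_{t+1}^2\le(1+1/t)c_t^2$. It follows that
$$r_t\lesssim s_t\lesssim R,\qquad a_{t+1}\le2a_t,\qquad a_{t+1}|\bar m_t|\lesssim|u_t|.\tag{10}$$
By definition,
$$\delta_t=c_tu_t+\gamma a_{t+1}\bar m_t-\gamma a_t\bar m_{t-1}.$$
Hence $|\delta_t|\lesssim|u_t|+|u_{t-1}|$ and $|z_t-w_t|\lesssim\eta|u_t|$. With Lemma A.1(3), this proves (3).

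**Decomposition of the increment.** The momentum recursion is equivalent to $\gamma\bar m_{t-1}=(1+\gamma)m_t-g_t$. Substituting it gives the identity
$$\delta_t=a_tg_t+\underbrace{\Big(\frac{c_t}{r_t}-a_t\Big)m_t}_{A_1}+\underbrace{\gamma(a_{t+1}-a_t)m_t}_{A_2}+\underbrace{\gamma a_{t+1}(\bar m_t-m_t)}_{A_3}.$$

**Bound on $A_1$.** We have
$$|A_1|=\frac{c_t\,|s_t^2-r_t^2|\,|m_t|}{r_ts_t(r_t+s_t)}\lesssim a_t\frac{\theta R^2}{s_t}|u_t|.$$

**Bound on $A_2$.** The comparisons above give
$$|a_{t+1}-a_t|\le\frac{c_{t+1}-c_t}{s_{t+1}}+\frac{c_t|\bar v_t-\bar v_{t-1}|}{s_t^2s_{t+1}}\lesssim a_t\Big(\frac1t+\frac{|\bar v_t-\bar v_{t-1}|}{s_t^2}\Big).$$
The factor $m_t$ is known under $\mathbb E_t'$, and $|m_t|\lesssim\min\{R,s_t|u_t|\}$. Lemma A.1(2) therefore yields
$$\mathbb E_t'|A_2|\lesssim a_t\Big(\frac Rt+\frac{\theta R^2}{s_t}|u_t|\Big).$$

**Bound on $A_3$.** In case (a), (10) gives $|A_3|\lesssim a_tq_Ms_t|u_t|$. In case (b), the roundings of $m_t$ and $v_t$ are conditionally independent, so $\mathbb E_t'A_3=0$.

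**Gradient bias.** Let $e_t$ be the chosen coordinate of $\mathbb E_tg_t-\nabla F(\bar w_{t-1})$. It vanishes in case (b).

In case (a), let $Y$ be that coordinate of one unquantized sample gradient. The $B$ quantized samples are conditionally i.i.d., so
$$\mathbb E_tg_t^2\ge\frac{\mathbb E_tQ_G(Y)^2}B\ge\frac{\mathbb E_tY^2}{4B}.$$
Thus
$$|e_t|\le q_G\mathbb E_t|Y|\le q_G\min\Big\{R,\ 2\sqrt{B\,\mathbb E_tg_t^2}\Big\}.$$
Since $|g_t|/s_t\lesssim|n_t|$, we obtain
$$a_te_t^2\le q_G^2R\min\Big\{\frac R\rho,\ \frac{2\sqrt{B\,\mathbb E_tg_t^2}}{s_t}\Big\}\lesssim\chi q_G^2R\,(1+\mathbb E_tn_t^2).$$

**Combining the bounds.** We have $b_t=e_t+a_t^{-1}\mathbb E_t(A_1+A_2+A_3)$. Jensen's inequality and $\rho\le s_t\lesssim R$ give
$$a_tb_t^2\lesssim\frac{\theta^2R^4}{\rho^3}\mathbb E_tu_t^2+\frac{a_tR^2}{t^2}+R\hat q^2\big(1+\mathbb E_tn_t^2+\mathbb E_tu_t^2\big).$$
Finally, $c_t^2\le\theta t$ and $s_t^2\ge\theta R^2$ imply $a_t\le\sqrt t/R$. The middle term is thus at most $Rt^{-3/2}$. Sum over time and coordinates, and apply Lemma A.1(3), to obtain (4). ∎

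## B Proofs of Theorems 4.7 and 4.8

### B.1 Preliminaries

In this appendix, constants may depend on the fixed hyperparameters, but not on $T$ or the precisions. Any quantizer that a construction does not mention is the identity. In the results about Adam, $T$ is large enough that $\omega\le1/2$.

**Lemma B.1 (Indistinguishable Objectives).** Let $q=2^{-p}$ and $0<\delta\le\sqrt q/4$. There are 1-smooth functions $\psi_1,\psi_2:\mathbb R\to\mathbb R$ with the following properties.

- For both $j$, $|\psi_j'|\le1$ and $\psi_j(0)-\inf\psi_j\le3$.
- Both derivatives equal $-\delta$ on $\mathbb F_p$.
- At every real point, at least one of the two derivatives equals $-\delta$.

For $a,X>0$, define the *ramp* $\phi_{a,X}$ by $\phi_{a,X}(0)=0$ and
$$\phi_{a,X}'(x)=\begin{cases}-a,&x\le X,\\ \min\{0,\,x-X-a\},&x>X.\end{cases}$$
It is 1-smooth, and its infimum is $-aX-a^2/2$.

**Lemma B.2 (Ramp Objectives).** Let $\eta=\Theta(T^{-1/2})$ and $0<a\le\omega$. Run one-dimensional Adam from $x_0=0$ on i.i.d. inputs $g_t\in[-2,2]$ of mean $-a$, with deterministic $Q_M$ and $Q_V$. Suppose that changing one input changes each iterate by $O(\eta)$.

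1. With probability at least $1/2$, $x_t\le\mathbb Ex_t+O(1/a)$ for all $t\le T$.
2. If also $\mathbb Ex_t\le O(1/a)$ for all $t\le T$, then $\mathcal G_T\ge a/2$ on some bounded instance.

### B.2 Proof of Theorem 4.7

**Part 1.** Take $F_1(w)=\frac q8\sin w$ and $F_2(w)=\frac q8\cos w$, with $\xi$ uniform on $\{-1,1\}$. The neighbors of $1$ in $\mathbb F_p$ are $1-q/2$ and $1+q$. Hence $F_j'(w)+\xi$ always rounds to $\xi$, and $\hat w$ has the same law for both objectives. Since $|F_1'|+|F_2'|\ge q/8$ everywhere, one of them satisfies $\mathbb E|F_j'(\hat w)|\ge q/16$.

**Part 2.** Use Lemma B.1 with $\delta=\sqrt q/4$. Every query returns $-\delta$ for both objectives, so $\hat w$ again has the same law for both. Since $|\psi_1'|+|\psi_2'|\ge\delta$ everywhere, one of them has expected gradient norm at least $\delta/2$. ∎

### B.3 Proof of Theorem 4.8

By *sign inputs* we mean i.i.d. inputs in $\{-1,1\}$ with mean $-a$. For these inputs $v_t$ is deterministic, and
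$$x_t=-\sum_{j\le t}\eta_jm_j,\qquad\eta_j=\frac{\eta c_j}{\sqrt{v_j+\lambda^2}}.$$
If $Q_V$ is the identity, then $v_j=c_j^2$, so $\eta_j\le\eta$. If $Q_M$ is the identity, then $\mathbb Em_j\in[-a,0]$. We may assume that the precision parameter in each part is positive.

**Part 1 (First moment).** Use sign inputs with
$$q=\min\{q_M,\alpha/4\},\qquad Q_M(x)=x+q|x|,\qquad a=\min\{\beta_1q/2,\omega\}.$$
The map $\beta_1Q_M$ is $(1-3\alpha/4)$-Lipschitz. Changing $g_k$ therefore changes $m_t$ by at most $2\alpha(1-3\alpha/4)^{t-k}$, and each iterate by at most $8\eta/3$.

Each sign has probability at least $1/4$, and $|y+\alpha|+|y-\alpha|\ge2\alpha$ for all $y$. Hence $\mathbb E|m_t|\ge\alpha/2$ for $t\ge1$. For $t\ge2$, it follows that
$$\mathbb Em_t=\beta_1\mathbb Em_{t-1}+\beta_1q\,\mathbb E|m_{t-1}|-\alpha a\ge\beta_1\mathbb Em_{t-1}.$$
Thus $\mathbb Em_t\ge-\alpha a\beta_1^{t-1}$ and $\mathbb Ex_t\le\eta a$. Lemma B.2 applies.

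**Part 2 (Growth of the second moment).** Use sign inputs with
$$Q_V(x)=(1+q_V)x,\qquad a=\min\{q_V^{1/2}T^{1/4},\omega\}.$$
Since $4\theta\le q_V\le1$, we have $\beta_2(1+q_V)\ge1+q_V/2$. By the AM–GM inequality,
$$v_t\ge\theta\sum_{j=0}^{t-1}(1+q_V/2)^j\ge\theta t\,(1+q_V/2)^{(t-1)/2}.$$
As $c_t^2\le\theta t$, this gives $\eta_t\le\eta(1+q_V/2)^{-(t-1)/4}$. Changing one input changes each iterate by at most $2\eta$, and
$$\mathbb Ex_t\le a\sum_j\eta_j=O(a\eta/q_V)=O(1/a).$$
Lemma B.2 applies.

**Part 3 (Arbitrary $\beta_2$).** If $\theta\le q_V/4$, the claim follows from part 2. Otherwise it suffices to prove $\mathcal G_T\ge c\min\{\theta,\omega\}$ with no quantization. Put
$$a=\min\Big\{\frac{\alpha\lambda\theta}{(4+\lambda^2)^{3/2}},\ \omega\Big\}.$$
Let $g_t=-2$ with probability $\pi=(1+a)/3$, and $g_t=1$ otherwise. The mean is $-a$.

Fix $k\le t$ and condition on all inputs except $g_k$. Let $r'\le r''$ be the values of $r_t=\sqrt{v_t+\lambda^2}$ when $g_k=1$ and $g_k=-2$. The conditional mean of $g_k/r_t$ is
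$$\frac{1-\pi}{r'}-\frac{2\pi}{r''}=-\frac a{r'}+2\pi\Big(\frac1{r'}-\frac1{r''}\Big).$$
The bracket is nonnegative. For $k=t$ we have $(r'')^2-(r')^2=3\theta$, so the bracket is at least $\frac32\theta(4+\lambda^2)^{-3/2}$. Since $m_t=\alpha\sum_{k\le t}\beta_1^{t-k}g_k$,
$$\mathbb E\frac{m_t}{r_t}\ge-\frac a\lambda+\frac{\alpha\theta}{(4+\lambda^2)^{3/2}}\ge0.$$
Hence $\mathbb Ex_t\le0$.

Changing $g_k$ changes $m_t/r_t$ by at most
$$\frac{3\alpha\beta_1^{t-k}}\lambda+\frac{3\theta\beta_2^{t-k}}{\lambda^3}.$$
Each iterate therefore changes by at most $3\eta(\lambda^{-1}+\lambda^{-3})$, and Lemma B.2 applies.

**Part 4 (Weights in Regime I).** The construction has a noiseless coordinate $y$, which rounding keeps in motion, and a noisy coordinate $x$, which cannot keep up with it.

Let $\delta=\min\{\sqrt{q_W}/4,\omega^2\}$. For large $T$, we have $\delta\ge1/(4\sqrt T)$. First run Adam from $y_0=0$ on the constant input $-\delta/2$. Then
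$$y_t-y_{t-1}=\frac{\eta(1-\beta_1^t)\,\delta/2}{\sqrt{\delta^2/4+\lambda^2/c_t^2}}.$$
In Regime I, $\lambda^2/c_t^2=O(1/t)$ for $t\le T$. So there is a constant $\nu\in(0,1]$ such that this increment is at least $\nu\eta$ whenever $t\ge\delta^{-2}$. Therefore
$$y_t\ge\max\{0,\ \nu\eta(t-\delta^{-2})\}.$$

Set $a=\sqrt{\nu\delta/8}\le\omega$ and $\kappa=4a/\nu$, so that $\kappa a=\delta/2$. Generate $x_t$ from sign inputs $g_t$ of mean $-a$. By Lemma B.2(1), with probability at least $1/2$,
$$x_t\le\eta at+O(1/a)\quad\text{for all }t\le T.$$
On this event, let $(x',y')$ be either $(x_t,y_t)$ or any rounding of it. Since $q_W\le1/2$, we have $x'\le2\eta at+O(1/a)$ and $y'\ge y_t/2$. Thus
$$x'-\kappa y'\le O(1/a)+\frac{2\eta a}{\delta^2}=O(1/a)+\frac{\nu\eta}{4\delta a}\le X$$
for some deterministic $X=O(1/a)$. The last step uses $\eta/\delta=O(1)$.

Now define
$$F(x,y)=\phi_{a,X}(x-\kappa y)+\psi_1(y),\qquad\xi_t=(g_t+a,\,0),$$
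with $\psi_1$ from Lemma B.1. This is a bounded instance, because $\kappa=O(1)$ and $aX=O(1)$.

At any point of $\mathbb F_p^2$ with $x-\kappa y\le X$, the stochastic gradient is
$$(g_t,\ \kappa a-\delta)=(g_t,\ -\delta/2).$$
By induction, on the event above Adam on $F$ follows $(x_t,y_t)$ exactly. Along this path $\partial_xF=-a$. Hence $\mathcal G_T\ge a/2\ge c\min\{q_W^{1/4},\omega\}$. ∎

### B.4 Proof of Lemma B.1

Let $x_*$ be the smallest power of two that is at least $1/\delta$. Every gap of $\mathbb F_p$ to the right of $x_*$ has length at least $qx_*\ge q/\delta\ge16\delta$. Divide each such gap into equal pieces of length $l\in[16\delta,32\delta]$.

Set $\psi_j(0)=0$, and $\psi_j'=-\delta$ on $(-\infty,x_*]$. On each piece, let $\psi_j'$ be $-\delta$ plus a symmetric triangular bump of height $4\delta$. The bump occupies the first half of the piece for $j=1$ and the second half for $j=2$.

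The bumps have slope $16\delta/l\le1$, so both functions are 1-smooth. Also $|\psi_j'|\le3\delta\le1$. The bumps vanish on $\mathbb F_p$, and those for $j=1$ and $j=2$ are never positive at the same point.

Each bump has area $\delta l$, so $\psi_j$ has zero net change across each piece. Consequently
$$\psi_j(0)-\inf\psi_j\le\delta x_*+32\delta^2\le3.\qquad∎$$

### B.5 Proof of Lemma B.2

We use McDiarmid's inequality. If a function of $T$ independent variables changes by at most $b$ when one variable changes, then it exceeds its mean by more than $s$ with probability at most $\exp(-2s^2/(Tb^2))$.

Here $Tb^2=O(T\eta^2)=O(1)$. Take $s=C\sqrt{\log T}=C/\omega\le C/a$ with $C$ large, and apply a union bound over $t$. This proves part 1.

For part 2, choose $X=O(1/a)$ such that $\max_{t\le T}x_t\le X$ with probability at least $1/2$. Take $F=\phi_{a,X}$ and $\xi_t=g_t+a$, which is a bounded instance. Its stochastic gradient equals $g_t$ as long as the iterate is at most $X$. With probability at least $1/2$, Adam on $F$ therefore follows $(x_t)$ and has $|F'(x_t)|=a$ throughout. ∎

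## C Proof of Theorem 4.9

### C.1 Preliminaries

Let $H_t=\nabla F(W_t)$ and $E_t=M_t-H_t$. Each step of (2) has Frobenius norm at most $\eta\sqrt r$. Hence
$$\|\nabla F(\bar W_t)-H_t\|\le\zeta:=Lq_W(D+\eta T\sqrt r).$$
Write $G_t=H_t+N_t+J_t$, where
$$N_t=\frac1B\sum_{j=1}^B\nabla f(\bar W_t;\xi_{t,j})-\nabla F(\bar W_t).$$
The $N_t$ are martingale differences with $\mathbb E\|N_t\|^2\le\sigma^2/B$. The remainder satisfies
$$\mathbb E\|J_t\|\le\zeta+q_G(\sigma+\mathbb E\|H_t\|+\zeta)\le2\zeta+q_G(\sigma+\mathbb E\|H_t\|).\tag{11}$$
Smoothness also gives $\|H_0\|^2\le2L\Delta$.

Let $e$, $h$ and $\mu$ be the averages over $t=0,\dots,T-1$ of $\mathbb E\|E_t\|$, $\mathbb E\|H_t\|$ and $\mathbb E\|M_t\|_*$, respectively. They are finite, and $h\le\mu+e$.

### C.2 Detailed Proof

**Part (a).** Smoothness and $\langle M_t,U_tV_t^\top\rangle=\|M_t\|_*$ give
$$F(W_{t+1})\le F(W_t)-\eta\|M_t\|_*+\eta\sqrt r\,\|E_t\|+\frac{L\eta^2r}2.$$
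Summing,
$$\mu\le A+\sqrt r\,e,\qquad A:=\frac\Delta{\eta T}+\frac{L\eta r}2.\tag{12}$$

The tracking error satisfies $E_0=N_0+J_0$ and
$$E_t=\beta E_{t-1}+\beta(H_{t-1}-H_t)+\beta\big(Q_M(M_{t-1})-M_{t-1}\big)+\tau(N_t+J_t).$$
Unroll this recursion. By orthogonality of martingale differences, the terms involving $N_0,\dots,N_t$ contribute at most $(\beta^t+\sqrt\tau)\sigma/\sqrt B$ to $\mathbb E\|E_t\|$. Bound the other terms by the triangle inequality, and average over $t$. Using (11) and $\tau T\ge1$, we get
$$e\le e_0+\frac{q_M}\tau\mu+q_Gh,$$
where
$$e_0=\frac{L\eta\sqrt r}\tau+\frac\sigma{\sqrt B}\Big(\sqrt\tau+\frac1{\tau T}\Big)+4\zeta+q_G\big(2\sigma+\sqrt{2L\Delta}\big).$$
The hypotheses on $q_M$ and $q_G$, together with $h\le\mu+e$ and (12), give
$$e\le e_0+\frac{2\mu+e}{6\sqrt r}\le e_0+\frac A{3\sqrt r}+\frac e2.$$
Thus $\sqrt r\,e\le2\sqrt r\,e_0+2A/3$. Finally,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|H_t\|_*\le\mu+\sqrt r\,e\le3A+4\sqrt r\,e_0,$$
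which is the claimed bound.

**Part (b).** Take $m=n=1$, $W_0=0$ and $F'(w)=\max\{-1,\min\{1,w-1\}\}$. Then $M_0=-1$. If $Q_M(M_{t-1})=-1$, then
$$M_t=-1+\tau(1+G_t)\in[-1,-1+2\tau].$$
Since $2\tau<2^{-p}/4$, this value is negative and rounds back to $-1$. By induction, $W_t=\eta t$ for all $t$. Hence $F'(W_t)=1$ whenever $t\ge2/\eta$. ∎
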